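\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Hf}{\mathbf{H}}
\newcommand{\Ly}{\mathfrak{H}}

\begin{document}
\title{Characteristic Trajectories and\\ Analytic non-Holonomic Path-Following}
\author{Claude}
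\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Yao recently gave explicit vector fields that obey a contact constraint on $\R^3$ and whose trajectories approach a transverse loop while circling along it forever. We ask when such a guiding vector field can be real analytic, for constraints of any constant rank and any smooth loop that is not admissible. Under two or more independent constraints it never can. No analytic admissible vector field makes all nearby trajectories approach the loop and circle along it, and none makes the loop asymptotically stable. Under one constraint, either task requires that the loop does not cross the constraint in both directions, and both tasks together require an odd dimension. For analytic contact forms and analytic loops, the crossing condition is also sufficient.

The obstruction comes from an index criterion for trajectories that end at a zero of a vector field. In particular, an isolated zero of an analytic vector field on $\R^n$ is the forward or backward limit of a nonconstant trajectory if $n$ is odd, and it has index $(-1)^n$ if it is Lyapunov stable. The proof uses resolution of singularities for polynomials, the Lefschetz fixed point theorem, and the theorems of Aschenbrenner, van den Dries and van der Hoeven on $H$-fields and Hardy fields.
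\end{abstract}

\section{Introduction: Constrained Path-Following by Analytic Fields}

\subsection{Background and Basic Settings}

A guiding vector field is a time-invariant velocity law that brings a robot to a prescribed path and moves it along the path. In free space such fields are written down directly from the equations of the path \cite{Gon,Yao}, and they have been adapted to particular non-holonomic vehicles \cite{KPC}. Much of their appeal is that they are given by formulas.

Linear velocity constraints confine the velocity to a distribution $\D$. A path that is not tangent to $\D$ cannot be traveled exactly. Dynamic or time-varying feedback can keep the system within a fixed small distance of such a path \cite{MS,GZ}. Lin and Yao \cite{LY} showed that a time-invariant vector field can even converge to it. For a contact form $\beta$ on $\R^3$ and a loop $\{f_1=f_2=0\}$ transverse to $\ker\beta$, they use
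\begin{equation}\label{eq:LY}
\X=\bar a\,\mathcal V_\beta\times\nabla\Ly+\bar b\,\mathcal V_\beta\times\big((\nabla f_1\times\nabla f_2)\times\nabla\Ly\big),\qquad \Ly=f_1^2+f_2^2 ,
\end{equation}
where $\mathcal V_\beta$ is the vector dual to $\beta$ and $\bar a,\bar b$ are suitable weights. The trajectories wind around the loop, and the curvature of $\ker\beta$ turns this winding into progress along it. If $\beta,f_1,f_2$ are polynomial or analytic, the weights can be chosen so that $\X$ is too.

The aim stated in \cite{LY} is a general design principle for non-holonomic systems, and one constraint on $\R^3$ is treated there as the first case. Cars, trailers and rolling spheres have several constraints. The purpose of this paper is to decide whether any analytic formula can do for them what \eqref{eq:LY} does on $\R^3$. We work in the following setting.

\begin{assumption}\label{ass}$ $

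1. $\M$ is a real analytic manifold of dimension $n$.

2. $\D\subset\mathrm T\M$ is a continuous subbundle of rank $k$, with $1\le k<n$.

3. $\Pa\subset\M$ is a smooth embedded oriented loop, with velocity $\dot\Pa$, and $\dot\Pa\notin\D$ at some point.
\end{assumption}

Thus there are $n-k$ independent constraints, and $\Pa$ is not admissible. The points where $\dot\Pa\notin\D$ are called \emph{crossing points}. Smooth means $C^\infty$ throughout.

\subsection{Requirements on $\X$ and Main Problems}

Let $\U$ be a tubular neighborhood of $\Pa$, let $\U_*=\U\setminus\Pa$, and let $\theta:\U\to\R/2\pi\mathbb Z$ be the projection onto $\Pa$ followed by a positive parameter.

\begin{problem}\label{prob:1}
Find a smooth vector field $\X$ on $\U$ with the following properties.

1) Admissibility: $\X$ is tangent to $\D$.

2) Convergence: each trajectory $\eta_t$ that starts in $\U_*$ close enough to $\Pa$ exists for all $t\ge0$, and $\mathrm{dist}(\eta_t,\Pa)\to0$.

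3) Circling: for each of these trajectories, $\int_0^Td\theta(\dot\eta_t)\,dt\to\infty$ as $T\to\infty$.

4) Stability: $\Pa$ is Lyapunov stable.
\end{problem}

Requirements 1)--3) are those of \cite[Problem 1]{LY}, and the field \eqref{eq:LY} also satisfies 4). Together, 2) and 4) say that $\Pa$ is asymptotically stable.

\begin{problem}\label{prob:2}
For which $\D$ and $\Pa$ does Problem \ref{prob:1} have an analytic solution?
\end{problem}

Our negative results use only one consequence of analyticity.

\begin{defn}
A smooth vector field $\X$ has \emph{finite order} along a compact set $\A$ if there are $c_0,N>0$ such that $|\X(q)|\ge c_0\,\mathrm{dist}(q,\A)^N$ for all $q$ near $\A$.
\end{defn}

By the {\L}ojasiewicz inequality \cite[Section 6]{BM}, an analytic field whose zeros near $\A$ all lie in $\A$ has finite order along $\A$. In particular, an analytic field satisfying 2) has finite order along $\Pa$.

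\subsection{First Analysis on $\X$ and the Main Results}

The standard obstructions to stabilization by time-invariant feedback are topological \cite{Bro,Cor,Man,KK,Kva}. Kvalheim's condition \cite{Kva}, which contains those of Coron and Mansouri, says that any two stabilizing fields are homotopic through nowhere vanishing fields on a punctured neighborhood of the target. For a loop it gives no information.

\begin{prop}\label{prop:homotopy}
If $k\ge2$, the inward radial field of the tube $\U$ is homotopic to a section of $\D$ through nowhere vanishing vector fields on $\U_*$.
\end{prop}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

Nevertheless, analytic solutions are confined to a narrow class of constraints.

\begin{thm}[Main Result]\label{thm:main}
Let Assumption \ref{ass} hold.

(i) Suppose that $\X$ is analytic, or is smooth and of finite order along $\Pa$. Suppose that it satisfies 1), 2) and at least one of 3), 4). Then $k=n-1$, and near $\Pa$ we have $\D=\ker\beta$ for a continuous $1$-form $\beta$ with
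\begin{equation}\label{eq:sign}
\beta(\dot\Pa)\ge0\quad\text{everywhere on }\Pa .
\end{equation}

(ii) If such a field satisfies all of 1)--4), then in addition $n$ is odd.

(iii) Conversely, suppose that $\Pa$ is analytic and that $\D=\ker\beta$ near $\Pa$ for an analytic contact form $\beta$ satisfying \eqref{eq:sign}. Then some analytic vector field satisfies 1)--4).
\end{thm}

The reason for (i) and (ii) is local. A guiding field has to vanish at every crossing point $p$. Under two or more constraints, we show that some trajectory comes to rest at $p$, which contradicts circling. Another trajectory issues from $p$, which contradicts stability.

\begin{defn}
Let $\X$ be a smooth vector field near $0\in\R^n$ with $\X(0)=0$. An \emph{incoming characteristic trajectory} is a nonconstant forward half-trajectory $x(\tau)$ of finite length such that $x(\tau)\to0$ and $x(\tau)/|x(\tau)|$ converges as $\tau\to+\infty$. The limit is its \emph{direction}. An \emph{outgoing} one is an incoming one of $-\X$.
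\end{defn}

For a linear subspace $E\subset\R^n$, write $x=x^E+x^\perp$ for the orthogonal decomposition.

\begin{thm}\label{thm:char}
Let $\X$ be a smooth vector field near $0\in\R^n$ with $\X(0)=0$. Let $E$ be a subspace of dimension $k$, $1\le k\le n$. Suppose that for some $c,c_0>0$ and some integer $N\ge1$, as $x\to0$ in the cone $\mathcal C=\{x\ne0:\ |x^\perp|\le c|x^E|\}$,
\begin{equation}\label{eq:hyp}
|\X(x)|\ge c_0|x|^N\qquad\text{and}\qquad|\X^\perp(x)|=o\big(|\X(x)|\big).
\end{equation}
Let $\iota$ be the Poincar\'e--Hopf index at $0$ of the vector field $\X^E|_E$ on $E$.

If $\iota\ne1$, then $\X$ has an incoming characteristic trajectory with direction in $E$. If $\iota\ne(-1)^k$, then it has an outgoing one with direction in $E$.
\end{thm}

For $k=1$, degrees of maps of $S^0$ are taken in reduced homology. The case $E=\R^n$, together with the {\L}ojasiewicz inequality, gives at once a statement with no constraints in it.

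\begin{cor}\label{cor:isolated}
Let $0$ be an isolated zero of an analytic vector field on an open subset of $\R^n$. If $n$ is odd, there is an incoming or an outgoing characteristic trajectory at $0$. For every $n$, if $0$ is Lyapunov stable, its index is $(-1)^n$.
\end{cor}

For $n=3$, Brunella \cite{Bru} proved that some trajectory tends to an isolated analytic zero in the past or in the future. He combined index arguments with desingularization results for three-dimensional vector fields. The index formula is classical in the plane and for asymptotically stable zeros \cite[Section 52]{KZ}. Both statements fail for general smooth fields when $n\ge3$ \cite{BV}. We are not aware of an earlier proof of Corollary \ref{cor:isolated} in dimensions above three.

Theorem \ref{thm:char} also applies to targets other than loops.

\begin{cor}\label{cor:sub}
Let $\M,\D$ be as in Assumption \ref{ass}, and let $\X$ be an analytic vector field tangent to $\D$. Let $\A$ be a compact connected smooth submanifold without boundary which is Lyapunov stable for $\X$ and contains all nearby zeros of $\X$. If $\D_p\cap\mathrm T_p\A=\{0\}$ at some $p\in\A$, then $\dim\A=n-k$.
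\end{cor}

When $\A$ is a point, this extends Brockett's obstruction \cite{Bro}, for analytic feedback, from asymptotically stable equilibria to isolated Lyapunov stable ones.

\section{Some Preparation, and Layout of the Paper}

\subsection{Scope of Theorem \ref{thm:main}}

Part (i) applies to the car with a steering angle, where $(n,k)=(4,2)$, and to that car with any number of trailers. It applies to the ball rolling without slipping or twisting, where $(n,k)=(5,2)$, and to the underwater vehicle of \cite{GZ}, where $(n,k)=(6,4)$. For these systems no non-admissible loop in the configuration space has an analytic guiding field. Virtual coordinates, such as the one used in \cite{Yao}, do not help if the new target is a loop lying over $\Pa$, because they do not change $n-k$.

For the unicycle, $\beta=\sin\vartheta\,dx-\cos\vartheta\,dy$ is a contact form and $\beta(\dot\Pa)$ is the sideways velocity demanded by the loop. A non-admissible analytic loop therefore has an analytic guiding field exactly when this velocity does not change sign.

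The theorem makes no claim about admissible loops, or about smooth fields that are not of finite order. For a single constraint that is not of contact type, it gives necessary conditions only.

\subsection{Prerequisites}

\subsubsection*{Resolution of Singularities}

We use Hironaka's theorem in the following form \cite[Corollary 4.9]{BM}. Let $F$ be a finite set of nonzero real polynomials on $\R^n$. There are an analytic manifold $\widetilde M$ and a proper surjective analytic map $\pi:\widetilde M\to\R^n$ such that, near each point of $\widetilde M$ and in suitable coordinates $u$,
\begin{equation}\label{eq:res}
f\circ\pi=e_f(u)\prod_ju_j^{\alpha_{f,j}}\qquad(f\in F).
\end{equation}
Here $\alpha_{f,j}\in\mathbb N$, and $e_f$ is analytic without zeros. (Apply the cited result to the product of the elements of $F$.) No desingularization of vector fields is needed.

\subsubsection*{Hardy Fields and pre-$H$-Fields}

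A \emph{Hardy field} is a field of germs at $+\infty$ of real $C^1$ functions of $t$ that is closed under differentiation. Each of its germs has an eventually constant sign. Hence the field is ordered, and each germ has a limit in $[-\infty,+\infty]$. The derivative of a bounded germ tends to $0$. We fix a Hardy field $\Hf$ that is maximal under inclusion. It is real closed, contains $\R$ and $t$, and is closed under $\exp$.

Let $K$ be an ordered field with a derivation $f\mapsto f'$ and a convex subring $\Oo\ni1$. Write $f\preccurlyeq g$ if $f\in\Oo g$, and $f\prec g$ if $f\preccurlyeq g$ but not $g\preccurlyeq f$. Put $g^\dagger=g'/g$ for $g\ne0$. Then $K$ is a \emph{pre-$H$-field} \cite[Section 10.5]{ADH} if, for all $f,g\in K$,
\begin{equation}\label{eq:preH}
f>\Oo\ \Longrightarrow\ f'>0,\qquad\qquad f\preccurlyeq1,\ \ 0\ne g\prec1\ \Longrightarrow\ f'\prec g^\dagger .
\end{equation}
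Its derivation is \emph{small} if $f\prec1$ implies $f'\prec1$. For example, $\Hf$ with its ring of bounded germs is a pre-$H$-field with small derivation.

The \emph{$H$-closed fields} are the Liouville closed, $\omega$-free, newtonian $H$-fields of \cite{ADH}. They are pre-$H$-fields. We do not need their definition, only the following deep results of Aschenbrenner, van den Dries and van der Hoeven.

\begin{itemize}
\item[(F1)] Every pre-$H$-field embeds in an $H$-closed field, preserving the order, the derivation and $\preccurlyeq$ \cite[Sections 10.5, 14.5 and 16.2]{ADH}.
\item[(F2)] All $H$-closed fields with small derivation satisfy the same first-order sentences in the language $(0,1,+,-,\cdot,{}',\le,\preccurlyeq)$ \cite[Corollary 16.6.3]{ADH}.
\item[(F3)] The theory of $H$-closed fields eliminates quantifiers once we add a symbol for the multiplicative inverse and the two predicates
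\[
\Lambda(a):\ \exists y\,(y\succ1,\ a=-y^{\dagger\dagger}),\qquad\Omega(a):\ \exists y\,(y\ne0,\ 4y''+ay=0);
\]
see \cite[Theorem 16.0.1]{ADH}.
\item[(F4)] If $K$ is $H$-closed, every monic linear differential operator of positive order over $K[i]$ is a product of monic operators of order one over $K[i]$ \cite[Sections 5.8 and 14.5]{ADH}.
\item[(F5)] Every maximal Hardy field is $H$-closed \cite{ADH2}.
\end{itemize}

We need a transfer statement that allows real coefficients.

\begin{lem}\label{lem:transfer}
Let $K$ be a pre-$H$-field that contains $\R$ as a subfield with zero derivation. Suppose that some $\rho\in K$ satisfies $0\ne\rho\prec1$ and $\rho'=-2\rho$. Consider a finite system of polynomial equations and inequalities, with real coefficients, in some unknowns and their derivatives. If it has a solution in $K$, then it has one in $\Hf$.
\end{lem}
\begin{proof}
Embed $K$ in an $H$-closed field $K^*$ by (F1). If $f\prec1$ in $K^*$, then $f'\prec\rho^\dagger=-2$ by \eqref{eq:preH}. So $K^*$ has small derivation. By (F3) and (F5), it suffices to check that $K^*$ and $\Hf$ induce the same structure on $\R$ in the extended language. The order on $\R$ is unique. By \eqref{eq:preH}, every constant lies in $\Oo$, so $\preccurlyeq$ is also the same on $\R$.

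Let $a\in\R$. In $\Hf$, the statement $\Omega(a)$ holds exactly when $a\le0$, since the solutions oscillate for $a>0$ and include $e^{\sqrt{-a}\,t/2}$ otherwise. Next, $a=-y^{\dagger\dagger}$ means $y^\dagger=be^{-at}$ with real $b\ne0$. An unbounded such $y$ exists in $\Hf$ exactly when $a\le0$. Thus $\Hf$ satisfies the sentence
\[
\forall a\ \Big(a'=0\ \Rightarrow\ \big(\Lambda(a)\Leftrightarrow a\le0\big)\text{ and }\big(\Omega(a)\Leftrightarrow a\le0\big)\Big).
\]
It has no parameters, so by (F2) it holds in $K^*$ too.
\end{proof}

\subsection{Layout of the Paper}

For a homogeneous field, Theorem \ref{thm:char} follows from a classical argument. The index yields a point where $\X$ is parallel to the radial field, and the ray through that point is a trajectory. For other fields, such a point need not lie on a characteristic trajectory.

In Section \ref{sec:poly} we replace the radial field by fields adapted to any given finite set of polynomials. The index still yields points where the two fields are parallel. As the finite set grows, these points define a pre-$H$-field, and Lemma \ref{lem:transfer} turns it into a trajectory. The passage in the other direction, from non-oscillating trajectories to valuations, is well known; see \cite{CMR}.

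This treats polynomial fields. Section \ref{sec:smooth} passes from a Taylor polynomial of $\X$ to $\X$ itself and completes the proof of Theorem \ref{thm:char}. Section \ref{sec:path} returns to the constraints and proves Corollary \ref{cor:sub} and Theorem \ref{thm:main}. It uses only the statement of Theorem \ref{thm:char}.

\section{Characteristic Trajectories of Polynomial Fields}\label{sec:poly}

In this section $\Y$ is a polynomial vector field that satisfies the hypotheses of Theorem \ref{thm:char}, with index $\iota\ne1$. Our goal is the following result.

\begin{thm}\label{thm:poly}
The system
\begin{equation}\label{eq:system}
y'=\mu\,\Y(y),\qquad\mu>0,\qquad|y|^2>0,\qquad\big(|y|^2\big)'=-2|y|^2,\qquad|y^\perp|^2\le c^2|y^E|^2
\end{equation}
has a solution with $y\in\Hf^n$ and $\mu\in\Hf$.
\end{thm}

\subsection{Logarithmic Fields}

Let $\ell(s)=s\log|s|$ with $\ell(0)=0$. This function is continuous on $\R$. We look for one vector field along which each of several polynomials $f$ approximately obeys $\dot f=\ell(f)$.

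\begin{lem}\label{lem:log}
Let $F$ be a finite set of real polynomials on $\R^n$. There is a constant $C\ge1$ with the following property. For each $\epsilon>0$ there is a continuous vector field $\W$ on the closed unit ball $\mathbf B$ such that
\begin{equation}\label{eq:log}
|\W f-\ell(f)|\le C|f|+\epsilon\quad\text{on }\mathbf B,\text{ for all }f\in F .
\end{equation}
\end{lem}
\begin{proof}
The zero polynomial imposes no condition, so we discard it and take $\pi$ as in \eqref{eq:res}. Cover the compact set $\pi^{-1}(\mathbf B)$ by finitely many compact coordinate cubes on which \eqref{eq:res} holds. On one cube, consider the continuous vector field $V=\sum_j\ell(u_j)\,\partial/\partial u_j$. Where no $u_j$ vanishes,
\[
V(f\circ\pi)=(f\circ\pi)\Big(\frac{Ve_f}{e_f}+\sum_j\alpha_{f,j}\log|u_j|\Big)=\ell(f\circ\pi)+(f\circ\pi)\Big(\frac{Ve_f}{e_f}-\log|e_f|\Big).
\]
By continuity, the first and last expressions agree on the whole cube. Let $C\ge1$ bound the absolute value of the last bracket, for all $f\in F$ and on all cubes.

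Each $x\in\mathbf B$ equals $\pi(u)$ for a point $u$ of some cube. The vector $w_x=d\pi_u(V)$ then satisfies
\[
|df_x(w_x)-\ell(f(x))|\le C|f(x)|\qquad(f\in F).
\]
Hence the constant field $w_x$ satisfies \eqref{eq:log} on a neighborhood of $x$. At each point, \eqref{eq:log} is a convex condition on $\W$. A partition of unity finishes the proof.
\end{proof}

\subsection{Points where $\Y$ is Parallel to a Logarithmic Field}

\begin{lem}\label{lem:parallel}
For each finite set $F$ of real polynomials there is $C_F\ge1$ with the following property. There are points $a\in\mathcal C$ arbitrarily close to $0$, each with a number $\lambda>0$, such that
\begin{equation}\label{eq:parallel}
\big|\lambda\,(\Y f)(a)-\ell(f(a))\big|\le C_F|f(a)|\qquad\text{for all }f\in F .
\end{equation}
\end{lem}
\begin{proof}
Enlarge $F$ to contain the coordinate functions, and let $C_F$ be the constant of Lemma \ref{lem:log}. Put
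\[
T=\{y:\ |y^E|=1,\ |y^\perp|\le c\},\qquad\Sigma=\{sy:\ y\in T,\ \tfrac12\le s\le2\}.
\]
Let $r>0$ be small, let $0<\epsilon\le r$, and let $\W$ satisfy \eqref{eq:log}. We have $\ell(ry_j)=(r\log r)\,y_j+r\ell(y_j)$. So \eqref{eq:log}, applied to the coordinate functions, gives
\begin{equation}\label{eq:radial}
\W(ry)=(r\log r)\big(y+e(y)\big),\qquad|e(y)|\le\frac{C'}{|\log r|}\qquad(y\in T).
\end{equation}
Here $e$ is continuous, and $C'$ depends on neither $r$ nor $\epsilon$.

Put $G(y)=-\Y(ry)/|\Y^E(ry)|$. By \eqref{eq:hyp}, for small $r$ this is a continuous map from $T$ into the compact set $\{|z^E|=1,\ |z^\perp|\le c/2\}$, which lies in the interior of $\Sigma$. Hence, for all small $r$ and all $\epsilon\le r$, the maps
\[
\Psi_\nu(sy)=G(y)-\nu s\,e(y),\qquad0\le\nu\le1,
\]
send $\Sigma$ into itself.

The set $\Sigma$ is homeomorphic to the product of $S^{k-1}$ and a closed ball. It deformation retracts onto the unit sphere of $E$ by $z\mapsto z^E/|z^E|$. On this sphere $\Psi_0$ induces the map $y\mapsto-\Y^E(ry)/|\Y^E(ry)|$, which has degree $(-1)^k\iota$. The Lefschetz number of $\Psi_0$, and hence of $\Psi_1$, is therefore
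\[
1+(-1)^{k-1}(-1)^k\iota=1-\iota\ne0 .
\]
So $\Psi_1$ has a fixed point $sy$. At this point $G(y)=s\big(y+e(y)\big)$, and \eqref{eq:radial} gives
\[
\W(a)=\lambda\,\Y(a),\qquad\text{where }a=ry,\quad\lambda=\frac{r|\log r|}{s\,|\Y^E(a)|}.
\]
Thus \eqref{eq:parallel} holds with an extra $\epsilon$ on the right. Now keep $r$ fixed and let $\epsilon\to0$. The pairs $(a,\lambda)$ stay in a compact subset of $rT\times(0,\infty)$, and any limit point satisfies \eqref{eq:parallel}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:poly}}

Let $I$ be the set of all finite subsets of $\R[x_1,\dots,x_n]$. The sets $\{F\in I:f\in F\}$, one for each polynomial $f$, have the finite intersection property. Choose an ultrafilter on $I$ that contains all of them, and let $\mathbb L$ be the corresponding ultrapower of $\R$. It is an ordered field containing $\R$. The functions $\exp$, $\log$ and $\ell$ extend to it componentwise.

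Write $\exp_j$ for the $j$-th iterate of $\exp$. For each $F\in I$, choose $(a_F,\lambda_F)$ from Lemma \ref{lem:parallel} so that
\begin{equation}\label{eq:tiny}
|a_F|\le1/\exp_{\#F}(C_F).
\end{equation}
This is possible because $C_F$ does not depend on the point. Let $a\in\mathbb L^n$ and $\lambda,C\in\mathbb L$ be the classes of the families $(a_F)$, $(\lambda_F)$ and $(C_F)$. Then $\lambda>0$, $a\ne0$ and $|a^\perp|^2\le c^2|a^E|^2$. Moreover,
\begin{equation}\label{eq:all}
\big|\lambda\,(\Y f)(a)-\ell(f(a))\big|\le C|f(a)|\qquad\text{for every }f\in\R[x_1,\dots,x_n].
\end{equation}

\subsubsection*{The Convex Subring}

Define
\[
\Oo=\{h\in\mathbb L:\ |h|\le\exp_j(C)\text{ for some }j\in\mathbb N\}.
\]
Since $2s\le e^s$ and $s^2\le e^s$ for $s\ge0$, this is a convex subring. It contains $\R$ and $C$. It has two further properties:
\begin{equation}\label{eq:O}
h\notin\Oo\ \Longrightarrow\ \log|h|>\Oo,\qquad\qquad h\in\Oo\ \Longrightarrow\ \ell(h)\in\Oo .
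\end{equation}
The first holds because $\log|h|\le\exp_j(C)$ would give $|h|\le\exp_{j+1}(C)$. The second holds because $|\ell(h)|\le1+h^2$.

For each $j$, the set $\{F:\#F>j\}$ belongs to the ultrafilter. So \eqref{eq:tiny} gives $1/|a|>\Oo$. The element $\rho=|a|^2$ therefore satisfies $0<\rho\prec1$.

\subsubsection*{The Derivation}

Let $K=\R(a_1,\dots,a_n)\subset\mathbb L$, with the induced order and the convex subring $\Oo\cap K$. By \eqref{eq:all}, $f(a)=0$ implies $(\Y f)(a)=0$. Hence
\[
\delta\big(f(a)\big)=(\Y f)(a)
\]
is a well defined derivation of the ring $\R[a_1,\dots,a_n]$. It vanishes on $\R$ and extends uniquely to $K$. Each nonzero $h\in K$ is a quotient $f_1(a)/f_2(a)$. Divide \eqref{eq:all} for $f_1$ by $|f_1(a)|$, do the same for $f_2$, and subtract. This gives
\begin{equation}\label{eq:key}
\lambda\,\frac{\delta h}{h}-\log|h|\in\Oo\qquad\text{for all }h\in K\setminus\{0\}.
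\end{equation}

We now verify \eqref{eq:preH} for $\delta$. Let $f\in K$ with $f>\Oo\cap K$. Then $f>0$ and $f\notin\Oo$, so $\log f>\Oo$. By \eqref{eq:key}, $\delta f>0$.

Next let $f,g\in K$ with $f\preccurlyeq1$ and $0\ne g\prec1$. By \eqref{eq:key} and \eqref{eq:O},
\[
\lambda\,\delta f\in\ell(f)+f\Oo\subset\Oo .
\]
On the other hand, $1/g\notin\Oo$, so $\log|g|<\Oo$, and \eqref{eq:key} gives $\lambda\,\delta g/g<\Oo$. Hence $\delta f\prec\delta g/g$. So $(K,\delta)$ is a pre-$H$-field.

\subsubsection*{The Transfer}

Taking $g=\rho$ in the last paragraph shows that $\delta\rho<0$. Put $\mu=-2\rho/\delta\rho\in K$ and define $h'=\mu\,\delta h$. Since $\mu>0$, this derivation also satisfies \eqref{eq:preH}. It gives $\rho'=-2\rho$ and $a'=\mu\Y(a)$. Thus $(a,\mu)$ solves \eqref{eq:system} in $K$. By Lemma \ref{lem:transfer}, the system has a solution in $\Hf$. \qed

\section{From the Taylor Polynomial to $\X$}\label{sec:smooth}

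We show that the curve of Theorem \ref{thm:poly} survives perturbations of high order. For formal power series curves, a result of this kind is proved in \cite{LS}. Our curve need not have a power series expansion, and it changes with the Taylor polynomial. So we need an estimate whose loss in the rate of decay is known before the curve is chosen.

\subsection{A Linear Estimate with Uniform Loss}

For $\sigma\in\R$ and $t_0\ge0$, let $\mathcal B_\sigma$ be the Banach space of continuous functions $z$ on $[t_0,\infty)$ with $\|z\|_\sigma=\sup_te^{\sigma t}|z(t)|<\infty$. The values are scalars or vectors according to the context.

\begin{lem}\label{lem:linear}
Let $A$ be an $n\times n$ matrix over $\Hf$ with $A=O(e^{Nt})$. Put $m=n(N+1)$ and let $\sigma\in\R$. For all large $t_0$ there is a linear operator $S:\mathcal B_{\sigma+m}\to\mathcal B_\sigma$ on $\R^n$-valued functions such that $z=Sh$ solves $z'=Az+h$. The norm of $S$ is bounded independently of $t_0$.
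\end{lem}
\begin{proof}
We carry out Perron's unitary triangularization \cite{Per} inside the field $\Hf[i]$. Put $\nabla z=z'-Az$ on $\Hf[i]^n$. Take $v\ne0$, and let $L$ be a monic differential operator over $\Hf[i]$ of least order with $L(\nabla)v=0$. By (F4) and (F5), $L=(\partial-b)L_1$ for some $b$ and some monic $L_1$. Then $v_1=L_1(\nabla)v$ is nonzero and $\nabla v_1=bv_1$. Repeating the argument in the quotient by the line of $v_1$, we obtain a complete flag of $\nabla$-invariant subspaces.

Since $\Hf$ is real closed, the Gram--Schmidt process gives a unitary matrix $U$ over $\Hf[i]$ whose columns are adapted to this flag. So $AU-U'=UB$ with $B$ upper triangular. The substitution $z=U\zeta$ turns the equation into
\[
\zeta'=B\zeta+U^*h .
\]
The matrix $U^*U'$ is skew-Hermitian, so $B+B^*=U^*(A+A^*)U$. Hence the entries of $B$ above the diagonal are $O(e^{Nt})$.

Consider a scalar equation $\zeta'=b\zeta+h$, with $b\in\Hf[i]$ and $h\in\mathcal B_\gamma$. Since $\operatorname{Re}b\in\Hf$, one of the two inequalities below holds for all large $t$. We define $\zeta$ accordingly:
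\[
\zeta(t)=-\int_t^\infty e^{\int_s^tb}\,h(s)\,ds\quad\text{if }\operatorname{Re}b\ge\tfrac12-\gamma,\qquad
\zeta(t)=\int_{t_0}^te^{\int_s^tb}\,h(s)\,ds\quad\text{if }\operatorname{Re}b<\tfrac12-\gamma .
\]
In the first case $|\zeta(t)|\le2\|h\|_\gamma e^{-\gamma t}$. In the second, $|\zeta(t)|\le2\|h\|_\gamma e^{(1/2-\gamma)t}$. In both, $\|\zeta\|_{\gamma-1}\le2\|h\|_\gamma$.

Now solve the triangular system from the last row upwards. Each row lowers the exponent by $1$, and multiplication by an off-diagonal entry lowers it by $N$. So the forcing term of row $j$ lies in $\mathcal B_{\gamma_j}$, where $\gamma_j=\sigma+m-(n-j)(N+1)$. Then $\zeta_j\in\mathcal B_{\gamma_j-1}\subset\mathcal B_\sigma$, with bounds independent of $t_0$. Since $A$ and $h$ are real, we may take $Sh=\operatorname{Re}(U\zeta)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:char}}

The field $-\X$ has index $(-1)^k\iota$, so the second assertion follows from the first. Assume $\iota\ne1$, and put
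\[
m=n(N+1),\qquad\sigma=N+m+2 .
\]
Let $\Y$ be the Taylor polynomial of $\X$ at $0$ of degree $2\sigma$. Then
\[
\X-\Y=O(|x|^{2\sigma+1}),\qquad D\X-D\Y=O(|x|^{2\sigma}).
\]
In particular, $|\X-\Y|=o(|\X|)$ in $\mathcal C$. So $\Y$ satisfies \eqref{eq:hyp}, with $c_0/2$ in place of $c_0$, and it has the same index $\iota$. Let $(y,\mu)$ be given by Theorem \ref{thm:poly}.

By \eqref{eq:system}, $e^t|y(t)|$ is a positive constant. The germs $e^ty_j\in\Hf$ are thus bounded, so they converge and their derivatives tend to $0$. Hence, for some $v\ne0$ in $\R^n$,
\begin{equation}\label{eq:asym}
y(t)=e^{-t}\big(v+o(1)\big),\qquad y'(t)=-e^{-t}\big(v+o(1)\big).
\end{equation}
Since $y(t)\in\mathcal C$ and $y'=\mu\Y(y)$, condition \eqref{eq:hyp} for $\Y$ shows that $v\in E$ and that $\mu=|y'|/|\Y(y)|=O(e^{Nt})$.

We seek a solution $x=y+z$ of $x'=\mu(t)\X(x)$. This equation reads $z'=Az+R(t,z)$, where
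\[
A=\mu\,D\Y(y),\qquad R(t,z)=\mu\big(\X(y+z)-\Y(y)-D\Y(y)z\big).
\]
The matrix $A$ has entries in $\Hf$ and is $O(e^{Nt})$, so Lemma \ref{lem:linear} provides an operator $S$. For $|z|\le e^{-\sigma t}$ we have
\begin{align*}
R(t,0)&=O\big(e^{(N-2\sigma-1)t}\big)=O\big(e^{-(\sigma+m+3)t}\big),\\
D_zR(t,z)&=\mu\big(D\X(y+z)-D\Y(y)\big)=O\big(e^{(N-\sigma)t}\big)=O\big(e^{-(m+2)t}\big).
\end{align*}
Consider the map $z\mapsto SR(\cdot,z(\cdot))$ on the closed unit ball of $\mathcal B_\sigma$. Its value at $0$ has norm $O(e^{-3t_0})$, and its Lipschitz constant is $O(e^{-2t_0})$. For large $t_0$ it is therefore a contraction of the ball into itself.

Its fixed point satisfies $z=O(e^{-\sigma t})$ and $z'=O(e^{(N-\sigma)t})$. Both are $o(e^{-t})$, so $x=y+z$ also satisfies \eqref{eq:asym}. Thus $x(t)\ne0$ for large $t$, the curve has finite length, it tends to $0$, and $x/|x|\to v/|v|\in E$. In the time $\tau=\int\mu\,dt$ it is a trajectory of $\X$. Finally, $\tau\to+\infty$, because a nonconstant trajectory of a smooth field cannot reach a zero in finite time. \qed

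\section{Path-Following with Analytic Guiding Fields}\label{sec:path}

\subsection{The Index of $\X$ at a Crossing Point}

Let $\A$ be a compact smooth submanifold, and let $\X$ be tangent to $\D$ and of finite order along $\A$. Suppose that $p\in\A$ satisfies
\[
\X(p)=0,\qquad\D_p\cap\mathrm T_p\A=\{0\}.
\]
Take smooth coordinates centered at $p$ in which $\A$ is a linear subspace $V$, and put $E=\D_p$.

Since $E\cap V=\{0\}$, a thin cone $\mathcal C$ around $E$ satisfies $\mathrm{dist}(x,V)\ge c_1|x|$ for some $c_1>0$. This gives the first condition in \eqref{eq:hyp}. The second holds as $x\to0$ anywhere outside $V$, because $\X(x)\in\D_x$ and $\D_x\to E$. So Theorem \ref{thm:char} applies, and we write $\iota(p)$ for the index. A characteristic trajectory with direction in $E$ lies outside $\A$ once it is close to $p$.

\begin{lem}\label{lem:zero}
If $\dim\A+k<n$, then $\iota(p)=0$.
\end{lem}
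\begin{proof}
Choose a unit vector $e$ orthogonal to $E+V$. The sphere of radius $r$ in $E$ bounds the hemisphere $\{x+se:\ x\in E,\ s\ge0,\ |x|^2+s^2=r^2\}$, which does not meet $V$. For small $r$, the field $\X$ is nonzero and almost parallel to $E$ on this hemisphere. So $\X^E/|\X^E|$ extends over it, and its degree on the sphere is zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
The field has finite order along $\A$. A Lyapunov stable compact set is forward invariant, so $\X(p)\in\D_p\cap\mathrm T_p\A=\{0\}$. Clearly $\dim\A\le n-k$. If the inequality were strict, then $\iota(p)=0\ne(-1)^k$. Theorem \ref{thm:char} would give a point outside $\A$ whose backward trajectory tends to $p$. This contradicts stability.
\end{proof}

With a single constraint, the index records the direction in which the loop crosses $\D$.

\begin{lem}\label{lem:sign}
Let $k=n-1$. Let $\X$ be tangent to $\D$, of finite order along $\Pa$, and zero at all crossing points. If $\iota(p)$ has the same nonzero value at all crossing points, then near $\Pa$ we have $\D=\ker\beta$ for a continuous $\beta$ satisfying \eqref{eq:sign}.
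\end{lem}
\begin{proof}
Shrink $\U$ so that $\X\ne0$ on $\U_*$. The universal cover of $\U$ is the product of $\R$ and a ball in $\R^k$, with coordinates $(\theta,z)$, and $\Pa$ lifts to the axis $z=0$. On the cover, $\D$ has a continuous frame $e_1,\dots,e_k$. Let $\widehat\X$ be the vector of components of $\X$ in this frame. Off the axis it takes values in $\R^k\setminus\{0\}$. Its degree $d$ on the sphere $\{\theta\}\times\{|z|=r\}$ is independent of $\theta$ and $r$.

Put $\tilde\beta=\det(\,\cdot\,,e_1,\dots,e_k)$ in these coordinates, so that $\ker\tilde\beta=\D$. Let $p=(\theta,0)$ be a crossing point, and let $Q$ be the matrix of $z$-components of $e_1(p),\dots,e_k(p)$. Then $\det Q=\tilde\beta_p(\partial_\theta)\ne0$. Consider the sphere
\[
s\mapsto p+r\sum_is_ie_i(p),\qquad|s|=1 .
\]
On it, the components of $\X^E$ in the basis $e_i(p)$ equal $(\mathrm{Id}+o(1))\widehat\X$ as $r\to0$. So $\iota(p)$ is the degree of $\widehat\X$ on this sphere. Sliding in the $\theta$-direction deforms the sphere to $s\mapsto(\theta,rQs)$ without meeting the axis. Therefore
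\[
\iota(p)=d\cdot\operatorname{sign}\tilde\beta_p(\partial_\theta).
\]
By hypothesis, $\tilde\beta(\partial_\theta)$ then has one sign at all crossing points. Replacing $\tilde\beta$ by $-\tilde\beta$ if necessary, we have $\tilde\beta(\partial_\theta)\ge0$ on the axis.

A deck transformation multiplies $\tilde\beta$ by a continuous function without zeros. Evaluation on $\partial_\theta$ at a crossing point shows that this function is positive. So the co-orientation of $\D$ given by $\tilde\beta$ descends to $\U$. Any form $\beta$ that defines $\D$ with this co-orientation satisfies \eqref{eq:sign}.
\end{proof}

\subsection{Proof for Parts (i) and (ii) of Theorem \ref{thm:main}}

By 2), we may assume that $\X$ has finite order along $\Pa$. We first show that $\Pa$ is forward invariant. Under 4) this is clear. Under 2) and 3), the $\omega$-limit set of a nearby trajectory is contained in $\Pa$ and meets every fiber of $\theta$. So it equals $\Pa$, and it is invariant. In both cases $\X$ is tangent to $\Pa$. Being tangent to $\D$ as well, it vanishes at every crossing point $p$.

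An incoming characteristic trajectory at $p$ with direction in $\D_p$ contains points of $\U_*$ arbitrarily close to $\Pa$. Along it $\int d\theta$ converges, which contradicts 3). An outgoing one contradicts 4). By Theorem \ref{thm:char}, at every crossing point,
\begin{equation}\label{eq:indices}
\text{3) implies }\iota(p)=1,\qquad\qquad\text{4) implies }\iota(p)=(-1)^k .
\end{equation}
In either case $\iota(p)$ has the same nonzero value at all crossing points, and there is at least one such point. Lemma \ref{lem:zero} gives $k=n-1$, and Lemma \ref{lem:sign} gives \eqref{eq:sign}. This proves (i).

If both 3) and 4) hold, then \eqref{eq:indices} shows that $k$ is even. So $n=k+1$ is odd, which proves (ii). \qed

\subsection{Specific Construction of $\X$, and Proof for Part (iii)}

Parametrize $\Pa$ analytically by $\theta\in\R/2\pi\mathbb Z$, and put $g(\theta)=\beta(\dot\Pa)\ge0$. Since $\Pa$ is not admissible, the mean value $\bar g$ of $g$ is positive. Let $J$ be the standard complex structure on $\R^{n-3}$. By Appendix B, there are analytic coordinates $(\theta,u,v,w)\in\R/2\pi\mathbb Z\times\R\times\R\times\R^{n-3}$ near $\Pa$ in which $\Pa=\{u=v=0,\ w=0\}$ and $\D=\ker\beta_0$, where
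\begin{equation}\label{eq:normal}
\beta_0=dv+\Gamma\,d\theta+\langle Jw,dw\rangle,\qquad\Gamma=g(\theta)+v^2-u .
\end{equation}
Requirement 3) is not affected by this change of $\theta$, since the lifts of the two angles differ by a bounded function near $\Pa$.

Put $q=u^2+|w|^2$ and $\Ly=q+v^2$. As in \cite{LY}, we add a winding term that preserves $\Ly$ to a much weaker term that decreases it. Below, $c_2,c_3,c_4,C_1$ are positive constants, and all estimates hold on a sufficiently thin tube $\{\Ly\le\epsilon_0\}$.

\subsubsection*{The Winding Term}

Define $\Z$ by
\[
\Z\theta=u,\qquad\Z u=v\Gamma,\qquad\Z v=|w|^2-u\Gamma,\qquad\Z w=-Jw-vw .
\]
Substitution gives
\begin{equation}\label{eq:Z}
\beta_0(\Z)=0,\qquad\Z\Ly=0,\qquad(g+\Ly)\,\Z\theta+\Z v=(1+u)\,q .
\end{equation}
On the universal cover of the tube, define the corrected angle
\[
\Theta=\frac{\int_0^\theta g+\Ly\,\theta+v}{\bar g+\Ly}+uv^3 .
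\]
The difference $\Theta-\theta$ is $2\pi$-periodic in $\theta$, so it is an analytic function on the tube. By \eqref{eq:Z},
\[
\Z\Theta=\frac{(1+u)\,q}{\bar g+\Ly}+gv^4+v^6-uv^4+3uv^2\big(|w|^2-u\Gamma\big).
\]
Here $gv^4\ge0$ and $|u|v^4\le\frac12(u^2v^2+v^6)$, and the last term is $O(v^2q)$. Hence
\begin{equation}\label{eq:drift}
\Z\Theta\ge c_2(q+v^6)\ge c_3\Ly^3 .
\end{equation}

\subsubsection*{The Converging Term}

Let $e_1,\dots,e_{n-1}$ be the frame of $\D$ formed by $\partial_u$, $\partial_\theta-\Gamma\partial_v$ and the fields $\partial_{w_j}-(Jw)_j\partial_v$. Put $\mathcal G=\sum_i(e_i\Ly)\,e_i$. Then $|\mathcal G|=O(\Ly^{1/2})$, and
\[
\mathcal G\Ly=4u^2+4\Gamma^2v^2+4(1+v^2)|w|^2 .
\]
If this vanishes, then $u=0$, $w=0$ and $(g+v^2)v=0$. Since $g\ge0$, it follows that $v=0$. So $0<\mathcal G\Ly\le C_1\Ly$ off $\Pa$.

\subsubsection*{The Guiding Field}

The vector field
\[
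\X=\Z-\Ly^3\,\mathcal G
\]
is analytic and tangent to $\D$. By \eqref{eq:drift} and the bound $\mathcal G\Theta=O(\Ly^{1/2})$, off $\Pa$ we have
\[
-C_1\Ly^4\le\X\Ly<0,\qquad\X\Theta\ge c_4\Ly^3 .
\]
Thus $\Ly$ is a strict Lyapunov function, which gives 2) and 4). Along a trajectory starting off $\Pa$, the derivative of $\Ly^{-3}$ is at most $3C_1$. Therefore
\[
\Theta(\eta_T)-\Theta(\eta_0)\ge\int_0^T\frac{c_4\,dt}{\Ly(\eta_0)^{-3}+3C_1t}\longrightarrow\infty .
\]
Since $\Theta-\theta$ is bounded, this gives 3). The proof of Theorem \ref{thm:main} is complete. \qed

\section*{Appendices}

\subsection*{A. Proof for Proposition \ref{prop:homotopy}}

Let $\mathcal R$ be the inward radial field of the tube. It is tangent to the fibers of $\theta$ and has no zeros on $\U_*$. Choose a vector field $\mathcal T$ on $\U$ with $d\theta(\mathcal T)=1$. Then $(1-s)\mathcal R+s\mathcal T$ has no zeros on $\U_*$ for $0\le s\le1$.

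The tube has the homotopy type of a circle. Since $k\ge2$, the bundle $\D$ has a section without zeros over $\U$. Since $n\ge3$, the sphere $S^{n-1}$ is simply connected. So this section is homotopic to $\mathcal T$ through nowhere vanishing fields on $\U$. \qed

\subsection*{B. The Normal Form \eqref{eq:normal}}

We follow the usual proof of the contact neighborhood theorems by Gray's method \cite[Chapter 2]{Gei}, allowing $\Pa$ to be tangent to $\D$ at some points. We use two standard facts. Analytic sections of an analytic vector bundle over a circle are dense among the continuous ones, and $\M$ carries an analytic Riemannian metric.

The bundle $(\D,d\beta)$ over $\Pa$ is symplectic. It is trivial, because the symplectic group is connected. Fix an analytic trivialization of it, and an analytic field $e_0$ along $\Pa$ with $\beta(e_0)=1$. The section $\xi_0=\dot\Pa-ge_0$ of $\D$ is nonzero wherever $g=0$. On the set where $g\ne0$, the curve $\xi_0/g$ has an image of measure zero in $\R^{n-1}$. Choose a constant section $\zeta$ outside this image and put $e_v=e_0+\zeta$. Then $\beta(e_v)=1$, and $\xi=\dot\Pa-ge_v$ is a section of $\D$ without zeros.

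Choose an analytic section $e_u$ of $\D$ with $d\beta(\xi,e_u)=1$. The symplectic complement of $\xi,e_u$ in $\D$ is again trivial. By analytic approximation and the symplectic Gram--Schmidt process, it has an analytic frame $e_{w_1},\dots,e_{w_{n-3}}$ on which $d\beta$ has the same matrix as $d\langle Jw,dw\rangle$ has on the fields $\partial_{w_j}$. The map
\[
(\theta,u,v,w)\mapsto\exp_{\Pa(\theta)}\Big(ue_u+ve_v+\sum_jw_je_{w_j}\Big)
\]
gives analytic coordinates near $\Pa$. At the points of $\Pa$, the form \eqref{eq:normal} satisfies
\[
\beta_0=dv+g\,d\theta,\qquad d\beta_0=d\theta\wedge du+d\langle Jw,dw\rangle .
\]
So at these points $\beta=\beta_0$, and $d\beta=d\beta_0$ on $\D$.

It follows that $\beta_s=(1-s)\beta_0+s\beta$ is a contact form near $\Pa$ for all $0\le s\le1$. Define $Y_s\in\ker\beta_s$ by
\[
d\beta_s(Y_s,\cdot)=\beta_0-\beta\quad\text{on }\ker\beta_s .
\]
This field is analytic and vanishes on $\Pa$. Its flow is therefore analytic, is defined near $\Pa$ up to time $1$, and fixes $\Pa$ pointwise. By Cartan's formula, the time-$s$ map carries $\ker\beta_0$ to $\ker\beta_s$. Composing the coordinates above with the time-one map gives \eqref{eq:normal}. \qed

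\end{document}
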